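\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}
\newcommand{\mech}{\texttt{MATRIX}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\textbf{A Short Proof of Truthfulness for a Dynamic Mechanism with Interdependent Valuations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the two-stage dynamic mechanism \mech\ of \citet{nath15}. Their main theorem says that it is efficient and within period ex-post incentive compatible, and that after a truthful type report an agent strictly prefers a truthful value report. The setting has discounting, independent Markov type transitions, allocations that are subsets of agents, and bounded peer influenced valuations. We prove the full theorem by rewriting an agent's payoff in one round and summing once. Against truthful opponents, the utility of any strategy turns out to be the agent's marginal contribution minus a discounted sum of non-negative losses, all of which vanish under truth-telling. The proof needs neither a prior calculation of continuation utilities nor the single deviation principle, and it covers deviations in any number of rounds.
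\end{abstract}

\section{Introduction}

Consider a hospital that hires a team of outside specialists every week. Each specialist knows her own current capacity, the hospital knows how hard its cases are, and all of this changes from week to week. What one participant gains from the collaboration depends on the private information of the others. A planner who wants to choose good teams must therefore elicit types that are \emph{dynamic} from agents whose valuations are \emph{interdependent}.

\citet{nath15} study outsourcing problems of this kind and solve them with a mechanism called \mech. In every round it collects type reports, allocates, collects reports of the realized values, and pays. The purpose of this paper is to give a simpler proof of their main theorem, for the same mechanism and under the same assumptions.

\subsection{Prior work}

With interdependent valuations, efficiency and truthfulness are in general incompatible in one-stage mechanisms \citep{jm01}. \citet{mezzetti04} reconciles them in the static case by adding a stage of value reports, and \citet{nz13} make that stage strict with a penalty for inconsistent reports. For dynamic types and private values, efficient mechanisms include the dynamic pivot mechanism \citep{bv10} and the team mechanism \citep{as13}. Both belong to the class of dynamic Groves mechanisms; see \citet{cps09} and \citet{yoon20}. \mech\ combines pivot payments with value reports and the penalty. Other dynamic mechanisms for interdependent valuations are due to \citet{hl16}, who use observed payoffs and obtain budget balance under independent types, and \citet{liu18}, who uses correlation of information over time.

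The proof of \citet{nath15} has three parts. It reduces to deviations in one round by the single deviation principle \citep{blackwell65}. It computes the utility of truthful play in later rounds, by splitting an infinite series into a welfare part and a telescoping part. It then combines this with the payoff in the deviating round and compares with truth-telling. The shortest related proofs we know follow the same plan. The conference version \citep{nath11} treats the mechanism without the penalty, so it has no strictness claim, and it inserts the continuation utility without deriving it. For private values, \citet{bv10} and \citet[Theorem~1]{yoon20} first derive the payments from the desired continuation utility, then invoke the principle and check a deviation in one round.

The ideas in our proof have known sources. That a truthful agent earns her flow marginal contribution in each round is the idea of \citet{bv10}; our Equation~\eqref{eq:round} adds the exact correction for arbitrary reports in the two stages. Summing Bellman residuals along a trajectory is the standard verification argument of dynamic programming. In reinforcement learning it appears as the performance difference lemma \citep{kl02}, and the same cancellation underlies potential-based reward shaping \citep{nhr99}. We claim no novelty for these techniques.

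\subsection{Contributions}

We show that one application of the verification argument, to the marginal contribution, replaces all three parts of the earlier proof. Table~\ref{tab:proofs} records the steps that disappear.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{0.25\textwidth}|p{0.18\textwidth}|p{0.23\textwidth}|p{0.2\textwidth}|}\hline
Proof & Valuations & Truthful continuation utility & Deviations in several rounds\\ \hline
\citet{bv10}; \citet{yoon20} & private & payments are first derived from it & single deviation principle\\ \hline
\citet{nath11} & interdependent & inserted without derivation & not computed\\ \hline
\citet{nath15} & interdependent & computed separately & single deviation principle\\ \hline
This paper & interdependent & not needed as an input & same equation\\ \hline
\end{tabular}
\caption{Auxiliary steps in proofs of incentive compatibility.}
\label{tab:proofs}
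\end{table}

\begin{itemize}
\item We prove the main theorem of \citet{nath15}, under their assumptions, from one identity for the payoff in a round (Theorem~\ref{thm:main}). The only fact used from dynamic programming is the Bellman equation that defines the mechanism.
\item The proof gives the exact cost of every unilateral deviation from truth-telling. It also gives the truthful utility, from which their individual rationality theorem follows (Theorem~\ref{thm:ir}).
\item The same proof applies to any finite allocation set and any bounded valuations, with independent Markov transitions, when the pivot term is replaced by a bounded function of the other agents' types (Theorem~\ref{thm:general}).
\end{itemize}

Section~\ref{sec:model} fixes the model, Section~\ref{sec:main} contains the proof, Section~\ref{sec:general} treats the more general setting, and Section~\ref{sec:concl} concludes.

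\section{Background and Model}
\label{sec:model}

The model is that of \citet{nath15}. Agents $N=\{1,\dots,n\}$ meet in rounds $t=0,1,\dots$ and share a discount factor $\delta\in(0,1)$. In round $t$, agent $i$ privately observes a type $\theta_{i,t}\in\Theta_i$. The type profile is $\theta_t=(\theta_{i,t},\theta_{-i,t})\in\Theta=\prod_j\Theta_j$. An allocation $a\in A$ has value $v_i(a,\theta)$ to agent $i$, and the functions $v_i$ are bounded. All functions, transition kernels and strategies are taken to be measurable.

\begin{definition}[Stationary Markov Type Transitions, SMTT]
Given everything that has happened through round $t$, including the allocation $a_t$, the next profile $\theta_{t+1}$ has law $F(\cdot\mid a_t,\theta_t)=\prod_{j\in N}F_j(\cdot\mid a_t,\theta_{j,t})$.
\end{definition}

For bounded $f:\Theta\to\mathbb{R}$, write $P_af(\theta)=\int f(\theta')\,F(d\theta'\mid a,\theta)$. Under SMTT the law of $\theta'_{-i}$ is $\prod_{j\ne i}F_j(\cdot\mid a,\theta_j)$. Hence, for every $a\in A$,
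\begin{equation}
\label{eq:indep}
\text{if $f$ depends only on $\theta_{-i}$, then so does $P_af$.}
\end{equation}

\begin{definition}[Subset Allocation, SA]
An allocation is a set of selected agents, so $A=2^N$. The allocations that omit $i$ form the set $A_{-i}=2^{N\setminus\{i\}}$.
\end{definition}

\begin{definition}[Peer Influenced Valuations, PIV]
Each $v_i(a,\theta)$ depends on $\theta$ only through $(\theta_j)_{j\in a}$, and is zero when $i\notin a$.
\end{definition}

\paragraph{\textsc{Social welfare}}
The optimal welfare $W$, and the optimal welfare $W_{-i}$ without agent $i$, are the bounded solutions of the Bellman equations
\begin{align}
W(\theta)&=\max_{a\in A}Q(a,\theta),\quad\text{where}\quad Q(a,\theta)=\sum_{j\in N}v_j(a,\theta)+\delta P_aW(\theta),\label{eq:W}\\
W_{-i}(\theta)&=\max_{a\in A_{-i}}\Big[\sum_{j\ne i}v_j(a,\theta)+\delta P_aW_{-i}(\theta)\Big].\label{eq:Wi}
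\end{align}
These exist and are unique because the right-hand sides are $\delta$-contractions in the supremum norm. By PIV and \eqref{eq:indep}, the second contraction preserves functions of $\theta_{-i}$ alone, so $W_{-i}$ depends only on $\theta_{-i}$.

\begin{definition}[Efficient Allocation, EFF]
An allocation rule $a^*:\Theta\to A$ is efficient if $Q(a^*(\theta),\theta)=W(\theta)$ for all $\theta$.
\end{definition}

\paragraph{\textsc{Two-stage mechanisms}}
In the first stage of round $t$, the agents privately report types $\hat\theta_t$ and the mechanism chooses $a_t$ as a function of $\hat\theta_t$. In the second stage, each agent $j$ observes $v_j(a_t,\theta_t)$, reports a value $\hat v_{j,t}$, and receives a payment $p_j(\hat\theta_t,\hat v_t)$. She is \emph{truthful} in round $t$ if $\hat\theta_{j,t}=\theta_{j,t}$ and $\hat v_{j,t}=v_j(a_t,\theta_t)$.

The environment and the mechanism are stationary, so we may always call the current round $0$. When the other agents are truthful in all rounds, the utility of agent $i$ from a strategy $\sigma$ is
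\[
u_i(\sigma\mid\theta_0)=\E\sum_{t\ge0}\delta^t\big[v_i(a_t,\theta_t)+p_i(\hat\theta_t,\hat v_t)\big].
\]
We let $\sigma$ randomize and depend on everything that has happened so far, even on the other agents' types. This can only enlarge the set of deviations. Let $\tau$ be the strategy that is always truthful. Let $\tau[\hat\theta_i,\hat v_i]$ be the strategy that reports $\hat\theta_i$ and $\hat v_i$ in round $0$ and is truthful afterwards.

\begin{definition}[w.p.\ EPIC]
A mechanism is \emph{within period ex-post incentive compatible} if
\[
u_i(\tau\mid\theta_0)\ge u_i(\tau[\hat\theta_i,\hat v_i]\mid\theta_0)\qquad\text{for all } i,\ \theta_0,\ \hat\theta_i,\ \hat v_i.
\]
Its second stage is \emph{strictly EPIC} if the inequality is strict whenever the type report is true and the value report is false.
\end{definition}

\begin{definition}[w.p.\ EPIR]
A mechanism is \emph{within period ex-post individually rational} if $u_i(\tau\mid\theta_0)\ge0$ for all $i$ and $\theta_0$.
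\end{definition}

As in \citet{nath15}, the solution concept is ex-post Nash equilibrium. No claim is made about subgame perfection when type reports are public.

\section{Analysis of \mech\ under SA and PIV}
\label{sec:main}

\begin{mechanism}[\mech; \citealp{nath15}]
Given the type reports $\hat\theta$, choose an allocation $a=a^*(\hat\theta)$ that maximizes $Q(\cdot,\hat\theta)$ over $A$. Given the value reports $\hat v$, pay agent $i$
\begin{equation}
\label{eq:pay}
p_i(\hat\theta,\hat v)=\sum_{j\ne i}\hat v_j+\delta P_aW_{-i}(\hat\theta)-W_{-i}(\hat\theta)-\big(\hat v_i-v_i(a,\hat\theta)\big)^2 .
\end{equation}
\end{mechanism}

\subsection{Efficiency and truthfulness}

The first assertion below is Theorem~1 of \citet{nath15}. The second is the consequence for which they rely on the single deviation principle.

\begin{theorem}
\label{thm:main}
For bounded valuations satisfying SA and PIV, and transitions satisfying SMTT, \mech\ is EFF and w.p.\ EPIC, with a strictly EPIC second stage. Moreover, $u_i(\tau\mid\theta_0)\ge u_i(\sigma\mid\theta_0)$ for every agent $i$, profile $\theta_0$ and strategy $\sigma$.
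\end{theorem}

\begin{proof}
EFF holds by the choice of $a^*$. Let agent $i$ use any strategy $\sigma$ while the others are truthful. Write $\Phi=W-W_{-i}$ for her marginal contribution, $c_t=(\hat v_{i,t}-v_i(a_t,\hat\theta_t))^2$ for her penalty, and
\[
\ell_t=W(\theta_t)-Q(a_t,\theta_t)+c_t
\]
for her \emph{loss} in round $t$. By \eqref{eq:W}, $\ell_t\ge c_t\ge0$. If she is truthful in round $t$, then $a_t=a^*(\theta_t)$ and $c_t=0$, so $\ell_t=0$.

The others report their true values, and $\hat\theta_{-i,t}=\theta_{-i,t}$. By \eqref{eq:indep}, we may therefore replace $\hat\theta_t$ by $\theta_t$ in the two $W_{-i}$ terms of \eqref{eq:pay}, keeping $a_t$ fixed. Her payoff in round $t$ is thus
\begin{align}
v_i(a_t,\theta_t)+p_i(\hat\theta_t,\hat v_t)
&=\sum_{j\in N}v_j(a_t,\theta_t)+\delta P_{a_t}W_{-i}(\theta_t)-W_{-i}(\theta_t)-c_t\notag\\
&=\Phi(\theta_t)-\delta P_{a_t}\Phi(\theta_t)-\ell_t,\label{eq:round}
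\end{align}
where the second line substitutes $\sum_j v_j(a_t,\theta_t)=Q(a_t,\theta_t)-\delta P_{a_t}W(\theta_t)$.

Multiply by $\delta^t$, take expectations and sum over $t$. Since $\E\,P_{a_t}\Phi(\theta_t)=\E\,\Phi(\theta_{t+1})$ by SMTT, and $\delta^t\,\E\,\Phi(\theta_t)\to0$, the $\Phi$ terms telescope:
\begin{equation}
\label{eq:total}
u_i(\sigma\mid\theta_0)=\Phi(\theta_0)-\sum_{t\ge0}\delta^t\,\E\,\ell_t .
\end{equation}
Sum and expectation commute here because $\Phi$ is bounded and $\ell_t\ge0$; both sides may equal $-\infty$.

By \eqref{eq:total}, truth-telling earns $\Phi(\theta_0)$ and no strategy earns more. A true type report followed by a false value report in round $0$ gives $\ell_0\ge c_0>0$, and so earns strictly less.
\end{proof}

\subsection{Why the second stage matters in this proof}

The other agents' value reports enter only in the first line of \eqref{eq:round}. Suppose the payment used the computed values $v_j(a_t,\hat\theta_t)$ instead, as the dynamic pivot mechanism does. The right-hand side of \eqref{eq:round} would then gain the term
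\[
\sum_{j\ne i}\big[v_j(a_t,\hat\theta_t)-v_j(a_t,\theta_t)\big].
\]
With private values this is zero. With interdependent values it depends on $i$'s report and can have either sign, so it cannot be absorbed into a non-negative loss. The second stage of \citet{mezzetti04} removes exactly this term.

\subsection{Individual rationality}

For completeness we also recover Theorem~2 of \citet{nath15}.

\begin{theorem}
\label{thm:ir}
Under the assumptions of Theorem~\ref{thm:main}, \mech\ is w.p.\ EPIR.
\end{theorem}

\begin{proof}
By \eqref{eq:total}, it suffices to show that the finite number $m=\inf_\theta\Phi(\theta)$ is non-negative. Given $\theta$, let $a\in A_{-i}$ attain the maximum in \eqref{eq:Wi}. Then $a\in A$ by SA and $v_i(a,\theta)=0$ by PIV, so
\[
\Phi(\theta)\ge Q(a,\theta)-W_{-i}(\theta)=\delta P_a\Phi(\theta)\ge\delta m .
\]
Hence $m\ge\delta m$, and $m\ge0$.
\end{proof}

\section{Discussion of a More General Setting}
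\label{sec:general}

The proof of Theorem~\ref{thm:main} uses SA and PIV only to know that $A$ is finite and that $W_{-i}$ is a bounded function of $\theta_{-i}$. As with dynamic Groves mechanisms for private values, any such function will do.

\begin{theorem}
\label{thm:general}
Assume SMTT, a finite allocation set $A$, and bounded valuations. In \eqref{eq:pay}, replace $W_{-i}$ by any bounded function $h_i$ of $\theta_{-i}$. Replace the square by $g(\hat v_i,v_i(a,\hat\theta))$, where $g\ge0$ and $g(x,y)=0$ exactly when $x=y$. The resulting mechanism satisfies all conclusions of Theorem~\ref{thm:main}. It is w.p.\ EPIR if and only if $h_i\le W$ on $\Theta$ for every $i$.
\end{theorem}

\begin{proof}
Put $\Phi=W-h_i$ and $c_t=g(\hat v_{i,t},v_i(a_t,\hat\theta_t))$. Then $\Phi$ is bounded and \eqref{eq:indep} applies to $h_i$, so \eqref{eq:round} and \eqref{eq:total} hold with $h_i$ in place of $W_{-i}$. The loss $\ell_t$ is again non-negative, zero in a truthful round, and positive when a true type report is followed by a false value report. This gives the conclusions of Theorem~\ref{thm:main}. The truthful utility is $W-h_i$, which gives the last assertion.
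\end{proof}

\citet{nath15} note that general penalties $g$ may be used. They also state, omitting the proofs, an extension to valuations that are \emph{independent of irrelevant agents}. There, each $i$ has a set $A_{-i}$ of allocations, not necessarily inside $A$, on which $v_i$ vanishes and no valuation depends on $\theta_i$. Suppose $A$ and the sets $A_{-i}$ are finite and nonempty, with bounded valuations and SMTT on all of them. Then \eqref{eq:Wi} defines a bounded function of $\theta_{-i}$, and Theorem~\ref{thm:general} applies with $h_i=W_{-i}$. If also $A_{-i}\subseteq A$, the proof of Theorem~\ref{thm:ir} gives w.p.\ EPIR.

The choice $h_i=0$ is the team mechanism of \citet{as13} with value reports and a penalty added. Thus SA and PIV are not needed for the existence of an efficient, w.p.\ EPIC mechanism with a strict second stage. Their role is to make the pivot term well defined and individually rational.

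\section{Conclusions and Future Work}
\label{sec:concl}

Under the assumptions of \citet{nath15}, an agent in \mech\ who faces truthful opponents earns her marginal contribution, less the expected discounted welfare losses and penalties caused by her reports. Their main theorem can be read off from this formula.

The formula also identifies all best responses to truthful opponents: they are the strategies with $\ell_t=0$ almost surely in every round. In particular, a false type report costs nothing if it leaves the allocation efficient and is followed by a value report that incurs no penalty. We have not addressed the problem, raised by \citet{nath15}, of characterizing all efficient mechanisms with these incentive properties. Theorem~\ref{thm:general} supplies a family that any such characterization must contain.

\begin{thebibliography}{99}

\bibitem[Athey and Segal(2013)]{as13}
S.~Athey and I.~Segal. An efficient dynamic mechanism. \emph{Econometrica}, 81:2463--2485, 2013.

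\bibitem[Bergemann and V\"alim\"aki(2010)]{bv10}
D.~Bergemann and J.~V\"alim\"aki. The dynamic pivot mechanism. \emph{Econometrica}, 78:771--789, 2010.

\bibitem[Blackwell(1965)]{blackwell65}
D.~Blackwell. Discounted dynamic programming. \emph{Annals of Mathematical Statistics}, 36:226--235, 1965.

\bibitem[Cavallo et~al.(2009)]{cps09}
R.~Cavallo, D.~C. Parkes and S.~Singh. Efficient mechanisms with dynamic populations and dynamic types. Technical report, Harvard University, 2009.

\bibitem[He and Li(2016)]{hl16}
W.~He and J.~Li. Efficient dynamic mechanisms with interdependent valuations. \emph{Games and Economic Behavior}, 97:166--173, 2016.

\bibitem[Jehiel and Moldovanu(2001)]{jm01}
P.~Jehiel and B.~Moldovanu. Efficient design with interdependent valuations. \emph{Econometrica}, 69:1237--1259, 2001.

\bibitem[Kakade and Langford(2002)]{kl02}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{International Conference on Machine Learning}, 2002.

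\bibitem[Liu(2018)]{liu18}
H.~Liu. Efficient dynamic mechanisms in environments with interdependent valuations: The role of contingent transfers. \emph{Theoretical Economics}, 13:795--829, 2018.

\bibitem[Mezzetti(2004)]{mezzetti04}
C.~Mezzetti. Mechanism design with interdependent valuations: Efficiency. \emph{Econometrica}, 72:1617--1626, 2004.

\bibitem[Nath and Zoeter(2013)]{nz13}
S.~Nath and O.~Zoeter. A strict ex-post incentive compatible mechanism for interdependent valuations. \emph{Economics Letters}, 121:321--325, 2013.

\bibitem[Nath et~al.(2011)]{nath11}
S.~Nath, O.~Zoeter, Y.~Narahari and C.~R. Dance. Dynamic mechanism design for markets with strategic resources. In \emph{Uncertainty in Artificial Intelligence}, 2011. arXiv:1202.3751.

\bibitem[Nath et~al.(2015)]{nath15}
S.~Nath, O.~Zoeter, Y.~Narahari and C.~R. Dance. Dynamic mechanism design with interdependent valuations. arXiv:1506.07631, 2015.

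\bibitem[Ng et~al.(1999)]{nhr99}
A.~Y. Ng, D.~Harada and S.~Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In \emph{International Conference on Machine Learning}, 1999.

\bibitem[Yoon(2020)]{yoon20}
K.~Yoon. The uniqueness of dynamic Groves mechanisms on restricted domains. arXiv:2006.14190, 2020.

\end{thebibliography}

\end{document}
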